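# Partial Primitives and the Limits of Sheaf-Free Logical Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucatelli Nunes and Vákár proposed a sheaf-free logical relations technique for recursive types and applied it to automatic differentiation (AD). It requires a strong lifting of the partiality monad to all chain-closed relations, under which divergence is related and related total computations are related values. We show that, for their relation on $\mathbb R^n$, no such lifting supports even one primitive whose domain is proper and non-empty. We also refute the fundamental lemma for the lifting they propose. For an arbitrary index set, and a language with real constants, addition, multiplication and sign, such a lifting forces every sequence of related real families to have a compact, connected joint range. The converse holds for relations closed under the primitives both globally and locally. Cubes satisfy these conditions, which restores the proof of their AD correctness theorem. Over $\mathbb R^n$ itself, the proof can be restored by a gluing condition weaker than the sheaf condition, or by proof-relevant relations.

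## 1 Introduction

Correctness proofs for AD of higher-order programs commonly use open logical relations [2,8]. Such a relation pairs a family of values, indexed by a *probe* like $\mathbb R^n$, with a family of derivatives. Partial primitives produce families defined on only part of the probe, and Vákár [16] handled these with sheaves of relations.

Lucatelli Nunes and Vákár [11,12] aim to do without sheaves. They prove that plain chain-closed relations model recursive types whenever they carry a strong lifting of the partiality monad with two properties, (A) and (B). We call such liftings *tight*. They then propose a lifting over $\mathbb R^n$ and deduce that dual numbers AD is correct. This paper asks how far their general theorem reaches.

Our first result determines, for every probe, which collections of domains of definition a tight lifting can have (Theorem 5). Besides evident closure properties, the only constraint is a form of countable compactness.

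Second, we show that the application in [11] lies outside this range. The proposed lifting is neither chain-complete nor strong, and a one-line program violates its fundamental lemma (Proposition 6). No other lifting can replace it: for the relation of [11], a tight lifting exists exactly when every primitive is total or nowhere defined (Theorem 7).

Third, we allow any probe and any relation for **real**, in a language with all real constants, $+$, $\times$ and sign. A tight lifting forces all joint ranges of the relation to be compact and connected. Under closure assumptions on the relation, this is also sufficient (Theorem 9). Hence probes with fewer than $2^{\aleph_0}$ points cannot establish even continuity by this technique (Corollary 10).

Finally, the impossibility over $\mathbb R^n$ is sharp in three directions. It disappears if we use cubes as probes (Theorem 12), restrict to relations with a weak gluing property (Theorem 15), or make relations proof-relevant (Theorem 16). Each choice proves the AD correctness theorem stated in [11], so that theorem stands.

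## 2 Why is the lifting hard to get right?

Three requirements interact.

- **Strength** lets a program run a test and then return a value it already had. So related families can be restricted to the domain of any test.
- **Recursion** requires related computations to be closed under suprema of chains.
- **Condition (A)** says that a related computation that is defined everywhere is a related value.

Consider the relation of *bounded* differentiable curves on $\mathbb R$. On each interval $(-m,m)$, the identity agrees with a bounded curve. If these intervals are domains of tests, the restrictions of the identity are related computations. Their supremum is the identity, which is total. Condition (A) then says that the identity is bounded.

Nothing here depends on how the lifting was defined. We now make the argument precise and find its converse.

## 3 Relations, liftings and models

### 3.1 The subscone

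Let $\mathcal V=\omega\mathbf{Cpo}^2$, with the componentwise partiality monad $(-)_\bot$ and unit $\eta$. Our $\omega$-cpos need not have least elements. A single $\omega$-cpo $X$ also denotes $(X,X)$.

A *probe* is an object $I=(I_1,I_2)$ of $\mathcal V$ whose set of points $K=I_1\sqcup I_2$ is non-empty. Put $G=\mathcal V(I,-)$. Apart from the constant functor, every right $\omega\mathbf{Cpo}$-adjoint $\mathcal V\to\omega\mathbf{Cpo}$ has this form.

We call elements of $GX$ *families* and regard them as functions on $K$. Morphisms act on families pointwise, and $\varphi\cdot t$ denotes pointwise application. A *partial family* $\gamma\in G(X_\bot)$ has domain $\operatorname{dom}\gamma=\{z:\gamma(z)\ne\bot\}$. It is *total* if this is $K$, and we identify the total ones with $GX$.

We identify $G(1_\bot)$ with the Scott-open subsets of $K$. For a discrete probe these are all subsets. We write $\gamma|_U$ for restriction to such a subset.

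A *relation* with carrier $X$ is a subset $T\subseteq GX$ closed under suprema of $\omega$-chains. A morphism of relations is a morphism of carriers that preserves membership. Up to equivalence, this category $\mathbf{Sub}$ is the subscone of [11]. Products are formed componentwise, and
$$S\Rightarrow T=\{\varphi:\varphi\cdot s\in T\text{ for all }s\in S\},\qquad \coprod_jT_j=\bigcup_j\iota_jT_j .$$
In particular, the relation $2=1+1$ consists of the two constant families.

The *scone* is the comma category $\omega\mathbf{Cpo}\downarrow G$. Its objects are continuous maps $j:D\to GX$, where $D$ is an $\omega$-cpo of *witnesses*.

### 3.2 Liftings

For $f:Z\times X\to Y_\bot$, let $f^*:Z\times X_\bot\to Y_\bot$ be the extension that is strict in its second argument.

**Definition.** A *lifting* assigns to every relation $T\subseteq GX$ a relation $LT\subseteq G(X_\bot)$ such that:

- **(L1)** $T\subseteq LT$;
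- **(L2)** if $f$ is a morphism $S\times T\to LT'$, then $f^*$ is a morphism $S\times LT\to LT'$.

It is *tight* if, for all $T$:

- **(A)** every total member of $LT$ lies in $T$;
- **(B)** $\bot\in LT$.

Liftings are exactly the strong monads on $\mathbf{Sub}$ that lie over $(-)_\bot$, written in Kleisli form. The strength involves no choice: its unit law fixes it on defined arguments, and naturality along $0\to T$ fixes it at $\bot$. Conditions (A) and (B) are those of [11, Sect. 4.1]: the unit squares are pullbacks, and $L0$ is terminal.

### 3.3 Primitives and derivatives

Fix $k\in\{1,2,\dots,\infty\}$ and the discrete object $\mathsf{Re}=(\mathbb R,\mathbb R\times\mathbb R^k)$. For a differentiable map $g$ from an open subset of $\mathbb R^n$ to $\mathbb R^l$, put
$$\mathfrak Dg(x,w)=\Big(g(x),\ \big(\textstyle\sum_i\partial_ig_j(x)\,w_i\big)_{j\le l}\Big),\qquad w\in(\mathbb R^k)^n,$$
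and $\hat g=(g,\mathfrak Dg)$. We suppress the isomorphisms that interleave values and tangents.

A *signature* is a set of primitives. Each is either a real-valued differentiable function $\mathrm{op}$ on an open subset of some $\mathbb R^d$, or the test $\mathrm{sign}$, which is undefined at $0$. Constants are the case $d=0$. The primitive $\mathrm{op}$ acts on $\mathsf{Re}^d$ as $\widehat{\mathrm{op}}$, and $\mathrm{sign}$ ignores tangents.

Let $R\subseteq G\,\mathsf{Re}$. A lifting $L$ *supports* the signature over $R$ if $\mathrm{op}(r)\in LR$ for all $r\in R^d$ and, when sign is present, $\mathrm{sign}(r)\in L2$ for all $r\in R$.

For $E=\mathbb R^n$ or $E=[-1,1]^n$, the *probe on $E$* is the discrete object $(E,\ E\times(\mathbb R^k)^n)$. Let $\pi:K\to E$ be the projection. Restricting to this probe, put
$$R_E=\{\hat g : g:\mathbb R^n\to\mathbb R\text{ differentiable}\}.$$
The relation used in [11] is $R_{\mathbb R^n}$. By the chain rule, $\mathrm{op}(\hat g)=\widehat{\mathrm{op}\circ g}$.

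We often use *cut-off*. If $g$ is differentiable on an open set $W$ and $C\subseteq W$ is compact, then $g$ agrees near $C$ with a bounded differentiable function on $\mathbb R^n$. To get one, multiply $g$ by a smooth function that has compact support in $W$ and equals $1$ near $C$.

### 3.4 Models of recursive types

An *$rCBV$ $\omega\mathbf{Cpo}$-pair* [11, Sect. 3.2] is a category $\mathcal W$ with a strong monad $L$ such that:

- **(r1)** $\mathcal W$ is cocomplete and $\omega\mathbf{Cpo}$-cartesian closed;
- **(r2)** postcomposition with the unit reflects the order;
- **(r3)** $L0$ is terminal, and each composite $A\to L0\to LA$ is below the unit;
- **(r4)** if Kleisli maps satisfy $p\circ e=\mathrm{id}$ and $e\circ p\le\mathrm{id}$, then $e$ factors through the unit.

By a *model* we mean such a pair with an $\omega\mathbf{Cpo}$-functor to $\mathcal V$ that strictly preserves colimits, the cartesian closed structure and the monad. Given such a functor, the map underlying $e$ in (r4) is total. So (r4) holds whenever Kleisli maps with total underlying map factor through the unit.

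The source language is call-by-value with products, sums, functions and recursive types, and $\mathcal D$ is its dual numbers macro. We assume that $\mathcal D$ implements the derivatives of primitives correctly. *Data types* are closed types built without function types. We use the following results, which do not depend on the lifting proposed in [11, Sect. 7].

**Theorem 1** ([11, Sects. 3–5 and App. C]).

1. *The subscone and the scone satisfy (r1). Their forgetful functors to $\mathcal V$ strictly preserve colimits and the cartesian closed structure.*
2. *Suppose a model has an object $R$ over $\mathsf{Re}$ to which all primitives lift. Then every program $x:\tau\vdash t:\sigma$ has an interpretation $[\![\tau]\!]_{\mathcal W}\to L[\![\sigma]\!]_{\mathcal W}$ lying over $([\![t]\!],[\![\mathcal Dt]\!])$. Up to the canonical isomorphism, every data type is interpreted as a countable coproduct of finite powers of $R$.*

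Tightness is presented in [11] as a sufficient condition. It is also necessary.

**Proposition 2.** *For a lifting $L$, the pair $(\mathbf{Sub},L)$ is a model if and only if $L$ is tight.*

*Proof.* Conditions (r1) and (r2) always hold. Condition (B) gives (r3), and (A) gives (r4).

Conversely, (r3) gives a morphism $1\to L0$, so $\bot\in L0$. Applying $L$ to $0\to T$ gives (B). Next, put $\overline T=LT\cap GX$, a relation containing $T$. The map $\eta$ defines mutually inverse Kleisli maps between $\overline T$ and $T$. By (r4), the identity of $X$ is a morphism $\overline T\to T$. This is (A). ∎

## 4 The domains of a tight lifting

We first record what strength and chain-completeness force.

**Lemma 3.** *Let $L$ be a lifting and $T\subseteq GX$ a relation.*

1. *If $\gamma\in LT$, then $\operatorname{dom}\gamma\in L1$.*
2. *If $\gamma\in LT$ and $U\in L1$, then $\gamma|_U\in LT$.*
3. *Let $U_1\subseteq U_2\subseteq\cdots$ be members of $L1$ with union $K$. If $\gamma\in GX$ agrees on each $U_m$ with some member of $T$, then $\gamma\in LT$.*

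*The same holds if $L$ is a lifting only on a full subcategory of $\mathbf{Sub}$ closed under finite products.*

*Proof.* For (1), apply (L2) to $T\to1\to L1$. For (2), apply (L2) to the projection $LT\times1\to LT$, whose extension sends $(\gamma,U)$ to $\gamma|_U$. For (3), (L1) and (2) give $\gamma|_{U_m}\in LT$. These restrictions form a chain with supremum $\gamma$. ∎

To construct liftings we use Katsumata's semantic $\top\top$-lifting [10]. Fix a class of *answers*, which are relations $Q\subseteq G(W_\bot)$ containing $\bot$. A *test* for $T\subseteq GX$ consists of an answer $Q$ and a family $\kappa\in G(X\Rightarrow W_\bot)$ such that $\kappa\cdot t\in Q$ for all $t\in T$. Extend application strictly to partial families, and define
$$MT=\{\gamma\in G(X_\bot):\kappa\cdot\gamma\in Q\text{ for every test }(Q,\kappa)\text{ for }T\}.$$

**Lemma 4.** *$M$ is a lifting that satisfies (B).*

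*Proof.* Each map $\gamma\mapsto\kappa\cdot\gamma$ is strict and continuous. So $MT$ is a relation containing $\bot$, and it contains $T$ by definition.

For (L2), take $f:S\times T\to MT'$, $s\in S$, $\gamma\in MT$ and a test $(Q,\kappa)$ for $T'$. Let $\kappa'(z)(x)$ be the strict application of $\kappa(z)$ to $f(s(z),x)$. For $t\in T$ we have $\kappa'\cdot t=\kappa\cdot f(s,t)\in Q$, so $(Q,\kappa')$ is a test for $T$. Hence $\kappa\cdot f^*(s,\gamma)=\kappa'\cdot\gamma\in Q$. ∎

**Theorem 5.** *For any probe, a collection $\mathcal O$ of Scott-open subsets of $K$ equals $L1$ for some tight lifting $L$ if and only if:*

- **(O1)** *$\mathcal O$ contains $\emptyset$ and $K$, and is closed under binary intersections and unions of increasing sequences;*
- **(O2)** *every increasing sequence in $\mathcal O$ with union $K$ has a term equal to $K$.*

*Proof.* Let $L$ be tight. Then (O1) follows from (B), (L1), Lemma 3(2) and chain-completeness.

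Suppose $U_1\subseteq U_2\subseteq\cdots$ are proper members of $L1$ with union $K$. Let $X$ consist of pairwise incomparable elements $a_1,a_2,\dots$ and a top element $\top$. Define $t_m$ to be $\top$ on $U_m$ and $a_m$ elsewhere. It is continuous because $U_m$ is Scott-open.

For $m\ne m'$, evaluation at a point outside $U_{m'}$ shows that $t_m\not\le t_{m'}$. So $T=\{t_1,t_2,\dots\}$ is an antichain, and hence a relation. By Lemma 3(3), the constant family $\top$ lies in $LT$. It is total and not in $T$, contradicting (A). This proves (O2).

Conversely, assume (O1) and (O2). Let $M$ be the lifting whose only answer is $\mathcal O\subseteq G(1_\bot)$. The tests for $1$ are the members of $\mathcal O$, acting by intersection. Hence $M1=\mathcal O$. Define
$$L_{\mathcal O}T=T\ \cup\ \{\gamma\in MT:\gamma\text{ is not total}\}.$$
Conditions (L1), (A) and (B) are immediate, and $L_{\mathcal O}1=\mathcal O$.

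To check chain-completeness, let a chain in $L_{\mathcal O}T$ have supremum $\gamma\in MT$. If $\gamma$ is not total, we are done. Otherwise the domains of the chain lie in $\mathcal O$, by Lemma 3(1), and have union $K$. By (O2), the chain is eventually total. It therefore lies eventually in $T$, and $\gamma\in T$.

For (L2), take $f:S\times T\to L_{\mathcal O}T'$, $s\in S$ and $\gamma\in L_{\mathcal O}T$. If $\gamma\in T$, then $f^*(s,\gamma)=f(s,\gamma)\in L_{\mathcal O}T'$. Otherwise $f^*(s,\gamma)$ is not total, and it lies in $MT'$ by (L2) for $M$. ∎

## 5 Euclidean probes

In this section the probe is on $\mathbb R^n$ with $n\ge1$, and $R=R_{\mathbb R^n}$. We write $R_b=\{\hat g\in R:g\text{ bounded}\}$ and let $B_m$ be the open ball of radius $m$ about $0$.

### 5.1 The proposed lifting

Let $P$ be the construction of [11, Sect. 7]. Besides $\bot$ and total families, $PT$ contains exactly the pairs $(\beta,\beta')$ with domain $\pi^{-1}U$, for $U$ proper, open and non-empty, such that
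$$(\beta\circ g,\ \beta'\circ\mathfrak Dg)\in T\quad\text{for all differentiable }g:\mathbb R^n\to U. \tag{5.1}$$
The total part is printed as all of $GX$ in [11]. It is $T$ in [12, Sect. 1], as (A) requires. The following holds under either reading.

**Proposition 6.**

1. *$PR_b$ is not closed under suprema of chains.*
2. *Let $F=R\Rightarrow PR$ be the interpretation of $\mathbf{real}\to\mathbf{real}$, and let $t$ be the program*
$$f:\mathbf{real}\to\mathbf{real},\ x:\mathbf{real}\ \vdash\ \mathbf{let}\ u=\mathbf{sign}\,x\ \mathbf{in}\ f .$$
*Then $([\![t]\!],[\![\mathcal Dt]\!])$ does not map $F\times R$ into $PF$. Moreover, $P$ violates (L2).*

*Proof.* (1) Let $x_1$ be the first coordinate function. The restrictions of $\hat x_1$ over $\{0<x_1<m\}$ form a chain in $PR_b$. Their supremum is the restriction over $\{x_1>0\}$. It fails (5.1) for $g(x)=(e^{x_1},0,\dots,0)$.

(2) Define a family of functions $\varphi$ by $\varphi(x)=\eta$ and
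$$\varphi(x,w)(y,v)=\begin{cases}\bot&\text{if }w=0\text{ and }v\ne0,\\ (y,v)&\text{otherwise.}\end{cases}$$
Since $\mathfrak Dg(x,0)=(g(x),0)$, we have $\varphi\cdot\hat g=\hat g$ for every $\hat g\in R$. Thus $\varphi\in F$.

The program sends $(\varphi,\hat x_1)$ to the restriction of $\varphi$ over $U=\{x_1\neq0\}$. In (5.1), take $g$ constant with value $c\in U$. Then $\mathfrak Dg$ is constant with value $(c,0)$. The resulting family $\psi$ has $\psi(x)=\eta$ and $\psi(x,w)=\varphi(c,0)$.

Now $\psi\cdot\hat x_1$ is defined at every $x$, but undefined at $(x,w)$ whenever $w_1\ne0$. Every member of $PR$ has a domain of the form $\pi^{-1}U'$. So $\psi\notin F$, and the output of the program is not in $PF$.

Finally, $\mathrm{sign}(\hat x_1)\in P2$, because $\mathbb R^n$ is connected. So the same example violates (L2) for the projection $F\times2\to F\subseteq PF$. ∎

### 5.2 All other liftings

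Call a primitive *properly partial* if its domain is neither empty nor all of $\mathbb R^d$. Examples are sign, logarithm and division.

**Theorem 7.** *For $n\geq1$, a signature is supported over $R_{\mathbb R^n}$ by some tight lifting if and only if it contains no properly partial primitive.*

*Proof.* If it contains none, take $LT=T\cup\{\bot\}$.

Otherwise let a primitive have proper non-empty open domain $W\subseteq\mathbb R^d$. Follow a segment from some $p\in W$ to a point outside $W$, and let $q$ be its first point outside $W$. For $s\in[0,1]$, the point $q+s(p-q)$ lies in $W$ exactly when $s>0$.

Choose smooth functions $b_m:\mathbb R^n\to[0,1]$ that are positive exactly on $B_m$, and put $g_m=q+b_m(p-q)$. The primitive sends $\hat g_m\in R^d$ to a partial family with domain $\pi^{-1}B_m$. By Lemma 3(1), these sets lie in $L1$ for any supporting lifting $L$. They violate (O2). ∎

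One might try to avoid this by admitting fewer relations. Say that $T\subseteq GX$ is *closed under exhaustion* if it contains every $\gamma\in GX$ that agrees, on each $\pi^{-1}B_m$, with some member of $T$.

**Corollary 8.** *Let a full subcategory of $\mathbf{Sub}$ contain $R$ and $2$ and be closed under finite products. Suppose it carries a lifting that satisfies (A) and supports a properly partial primitive over $R$. Then all its relations are closed under exhaustion.*

*Proof.* As above, $\pi^{-1}B_m\in L1$. Apply Lemma 3(3) and (A). ∎

In particular, it is not enough to pass to Kripke-style relations, meaning those stable under differentiable reparametrisation. The relation $R_b$ is stable in this sense. By cut-off applied to $x_1$, it is not closed under exhaustion.

## 6 Which relations for real can be used?

Now let the probe and $R\subseteq G\,\mathsf{Re}$ be arbitrary. For $r\in R$, let $|r|:K\to\mathbb R$ be obtained by discarding tangents. A sequence $r_1,r_2,\dots$ in $R$ gives a map
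$$\Phi=(|r_1|,|r_2|,\dots):K\to\mathbb R^{\mathbb N}.$$
We call $\Phi(K)$ a *joint range* of $R$. Give $\mathbb R^{\mathbb N}$ the product topology. Let $\mathcal O_R$ consist of all sets $\Phi^{-1}V$ with $\Phi$ of this form and $V$ open.

We use two closure properties. Both quantify over all real-valued primitives $\mathrm{op}$ and all $r\in R^d$.

- $R$ is *closed* if $\mathrm{op}(r)\in R$ whenever $\mathrm{op}(r)$ is total.
- $R$ is *locally closed* if $\operatorname{dom}\mathrm{op}(r)$ is a countable union of members of $\mathcal O_R$, on each of which $\mathrm{op}(r)$ agrees with a member of $R$.

**Theorem 9.** *Let the signature contain all real constants, $+$, $\times$ and sign.*

1. *If a tight lifting supports it over $R$, then $R$ is closed and every joint range of $R$ is compact and connected.*
2. *If $R$ is closed and locally closed, and every joint range is compact and connected, then a tight lifting $L$ with $L1=\mathcal O_R$ supports the signature over $R$.*

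*In particular, if all real-valued primitives are total, the conditions in (1) are necessary and sufficient.*

*Proof.* (1) By (A), $R$ is closed. Therefore $\mathcal F=\{|r|:r\in R\}$ is a unital $\mathbb R$-algebra of functions on $K$.

By (B), the map that converges on the positive sign and diverges on the negative sign is a morphism $2\to L1$. Applying its extension to $\mathrm{sign}(r)$ shows that $\{f>0\}\in L1$ for every $f\in\mathcal F$. We now use (O2) three times.

*Every $f\in\mathcal F$ is bounded.* The sets $\{m-f^2>0\}$ increase to $K$, so one of them is $K$.

*Every $f\in\mathcal F$ attains its infimum $c$.* Otherwise the sets $\{f-c-1/m>0\}$ increase to $K$. One of them is then $K$, contradicting the choice of $c$.

*Every joint range is topologically closed.* Write $\Phi=(f_1,f_2,\dots)$ and let $p$ lie in the closure of $\Phi(K)$. The function
$$g_m=\sum_{j\le m}(f_j-p_j)^2\in\mathcal F$$
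has infimum $0$, so it has a zero. Thus the increasing sets $\{g_m>0\}$ are all proper. By (O2), some $z$ lies outside their union. Then $\Phi(z)=p$.

So $\Phi(K)$ is a closed subset of a product of compact intervals, and is compact.

Suppose it is disconnected. Then it carries a continuous function onto $\{-1,1\}$. By the Stone–Weierstrass theorem, some polynomial in finitely many coordinates is within $1/2$ of this function. Hence some $r\in R$ has $|r|$ nowhere zero and of both signs. Then $\mathrm{sign}(r)$ is a total, non-constant member of $L2$, contradicting (A).

(2) Each $\Phi$ takes equal values at comparable points, since $\mathsf{Re}$ is discrete. So the members of $\mathcal O_R$ are Scott-open.

Countably many sequences in $R$ can be merged into one. Hence countably many members of $\mathcal O_R$ can be written as $\Phi^{-1}V_m$ for a single $\Phi$. This gives (O1), and closure under all countable unions. Compactness of $\Phi(K)$ gives (O2). Let $M$ and $L=L_{\mathcal O_R}$ be as in the proof of Theorem 5.

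Suppose a partial family $\gamma$ has domain $\bigcup_mU_m$ with $U_m\in\mathcal O_R$, and agrees on $U_m$ with $t_m\in T$. For every test $\kappa$ for $T$,
$$\operatorname{dom}(\kappa\cdot\gamma)=\bigcup_m\big(U_m\cap\operatorname{dom}(\kappa\cdot t_m)\big)\in\mathcal O_R .$$
So $\gamma\in MT$.

By local closure, this gives $\mathrm{op}(r)\in MR$. If $\mathrm{op}(r)$ is total, it lies in $R$ because $R$ is closed. So $\mathrm{op}(r)\in LR$ in either case.

Likewise $\mathrm{sign}(r)\in M2$, using the sets $\{|r|>0\}$ and $\{|r|<0\}$. If $\mathrm{sign}(r)$ is total, it is constant, because $|r|$ has connected range. So $\mathrm{sign}(r)\in L2$.

For the last claim, note that when all real-valued primitives are total, a closed relation is locally closed. ∎

**Corollary 10** (arity lower bound). *Under the hypotheses of Theorem 9(1), suppose that $K$ has fewer than $2^{\aleph_0}$ points. Then some morphism $(h,\dot h):R\to R$ has $h$ nowhere continuous. The same pair works for all such probes and relations.*

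*Proof.* Each $|r|$ has a connected range of cardinality below $2^{\aleph_0}$, so it is constant. Let $h$ be the indicator function of $\mathbb Q$ and put $\dot h(y,v)=(h(y),0)$. This pair sends each $r\in R$ to the constant $0$ or $1$, and both lie in $R$. ∎

Local closure cannot be omitted from Theorem 9(2).

**Example 11.** Take the discrete probe $([0,1],\emptyset)$. Let the signature consist of the real constants, $+$, $\times$, division and sign. Let $R$ be the rational functions without poles in $[0,1]$. This relation is closed, and its joint ranges are continuous images of $[0,1]$.

Suppose a tight lifting $L$ supports the signature. Applying sign to polynomials shows that $L1$ contains all cofinite sets. Put $W_m=\{1/j:j\ge m\}$. Let $f_m(x,y)\in1_\bot$ be undefined exactly when $x\in W_m$ and $y\,(x-1/m)=1$.

For $r\in R$, the rational function $r(x)(x-1/m)-1$ equals $-1$ at $1/m$, so it has finitely many zeros. Hence $f_m$ is a morphism $\{\mathrm{id}\}\times R\to L1$. Apply $f_m^*$ to $\mathrm{id}$ and $1/(x-1/m)\in LR$. This gives $[0,1]\setminus W_m\in L1$ for every $m$, which violates (O2).

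## 7 AD correctness from cubes

Cubes satisfy Theorem 9(2). In positive dimension their probes have exactly $2^{\aleph_0}$ points, so the results of this section also show that Corollary 10 is sharp.

**Theorem 12.** *Let $E=[-1,1]^n$ with $n\ge0$. Every signature is supported over $R_E$ by a tight lifting with $L1=\{\pi^{-1}U:U\text{ open in }E\}$.*

*Proof.* We may enlarge the signature so that Theorem 9 applies. Each $|r|$ is a continuous function on $E$ composed with $\pi$, and the coordinate functions occur among these. So $\mathcal O_{R_E}$ is the stated collection, and all joint ranges are continuous images of $E$.

Let $\hat g\in R_E^d$, and let $W\subseteq\mathbb R^n$ be the open domain of $\mathrm{op}\circ g$. If $\mathrm{op}(\hat g)$ is total, then $E\subseteq W$, and cut-off gives $\mathrm{op}(\hat g)\in R_E$. In general, $W$ is a countable union of open balls whose closures lie in $W$. Cut-off on each of them gives local closure. Now apply Theorem 9(2). ∎

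We recover the main AD statement of [11] with plain relations and their general theorem unchanged.

**Theorem 13.** *Let $x:\tau\vdash t:\sigma$ be a program between data types, and assume that $\mathcal D$ is sound for primitives. Then $[\![t]\!]$ has open domain and is differentiable there. The map $[\![\mathcal Dt]\!]$ is defined exactly over this domain, where it equals $\mathfrak D[\![t]\!]$.*

*Proof.* Fix a summand $\mathbb R^n$ of $[\![\tau]\!]$, and let $(h,\dot h)$ be the corresponding component of $([\![t]\!],[\![\mathcal Dt]\!])$. Use the cube $E$ of dimension $n$. By Theorem 12, Proposition 2 and Theorem 1, $(h,\dot h)$ is a morphism
$$R_E^n\to L\Sigma,\qquad\Sigma=\coprod_jR_E^{l_j}.$$
Fix $a\in\mathbb R^n$. For $\varepsilon>0$, apply this morphism to the family given by $x\mapsto a+\varepsilon x$. We obtain $\gamma_\varepsilon\in L\Sigma$, where
$$\gamma_\varepsilon(x)=h(a+\varepsilon x),\qquad\gamma_\varepsilon(x,w)=\dot h(a+\varepsilon x,\varepsilon w).$$

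By Lemma 3(1), $\operatorname{dom}\gamma_1=\pi^{-1}U$ for some $U$ open in $E$. In particular, for every $w$, $\dot h(a,w)$ is defined if and only if $h(a)$ is.

Suppose $h(a)$ is defined. Choose $0<\varepsilon\le1$ with $\varepsilon E\subseteq U$. Then $\gamma_\varepsilon$ is total. By (A), $\gamma_\varepsilon=\iota_j\hat g$ for some $j$ and some differentiable $g$.

Thus $h(y)=\iota_j\,g((y-a)/\varepsilon)$ near $a$, so $h$ is defined near $a$ and differentiable at $a$. Moreover,
$$\dot h(a,w)=\gamma_\varepsilon(0,w/\varepsilon)=\iota_j\,\mathfrak Dg(0,w/\varepsilon)=\mathfrak Dh(a,w).\qquad∎$$

## 8 Keeping the Euclidean probes

### 8.1 How much gluing is needed

Condition (A) can always be obtained by discarding relations. Given a lifting $M$, call $T\subseteq GX$ *saturated* if $T=MT\cap GX$.

**Theorem 14.** *For any probe and any lifting $M$ satisfying (B), the saturated relations, with the restriction of $M$, form a model.*

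*Proof.* Put $\overline T=MT\cap GX$. Applying (L2) to $\eta:\overline T\to MT$ and $\eta:T\to M\overline T$ gives $M\overline T=MT$. Hence $\overline T$ is saturated.

Let $f:T\to S$ with $S$ saturated. By (L2), $f_\bot$ maps $MT$ into $MS$, and it preserves totality. So $f$ maps $\overline T$ into $S$. The hom-posets $\mathbf{Sub}(T,S)$ and $\mathbf{Sub}(\overline T,S)$ are therefore equal.

Thus saturated relations form an $\omega\mathbf{Cpo}$-reflective subcategory, and the reflection does not change carriers. The subcategory is closed under products. It is cocomplete, and its colimits have the same carriers as in $\mathbf{Sub}$.

Let $S$ be saturated and let $\varphi\in M(T\Rightarrow S)$ be total. For $t\in T$, applying (L2) to evaluation gives $\varphi\cdot t\in MS$. This family is total, so it lies in $S$. Hence $T\Rightarrow S$ is saturated.

Applying (L2) to the identity $MT\to MT$ shows that $MT$ is saturated. So $M$ restricts to the subcategory, where it satisfies (A) and (B). The initial relation is saturated, and (r2)–(r4) follow as in Proposition 2. ∎

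On discrete carriers, the necessary condition of Corollary 8 is exactly what is needed.

**Theorem 15.** *For the probe on $\mathbb R^n$, there is a lifting $M$ satisfying (B) that supports every signature over $R=R_{\mathbb R^n}$ and has the following properties.*

1. *A relation with discrete carrier is saturated if and only if it is closed under exhaustion.*
2. *Every $\Sigma=\coprod_jR^{l_j}$ is saturated. Every member of $M\Sigma$ is $\hat h$ for a differentiable partial map $h$ with open domain.*

*Proof.* For a relation $T$ with discrete carrier, let $Q_T$ consist of the partial families $\gamma$ such that:

- $\operatorname{dom}\gamma=\pi^{-1}U$ for some open $U$;
- for every non-empty compact connected $C\subseteq U$, $\gamma$ agrees on $\pi^{-1}C$ with a member of $T$.

Clearly $T\cup\{\bot\}\subseteq Q_T$. Since the carrier is discrete, the terms of a chain are restrictions of its supremum. A compact subset of an increasing union of open sets lies in one of them. So $Q_T$ is a relation. Let $M$ be the lifting of Lemma 4 whose answers are all the $Q_T$.

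We claim that $MT=Q_T$ when $T$ has discrete carrier. The constant family $\eta$ is a test with answer $Q_T$, so $MT\subseteq Q_T$.

Conversely, let $\gamma\in Q_T$ have domain $\pi^{-1}U$, and let $(Q_S,\kappa)$ be a test for $T$. Over each non-empty compact connected $C\subseteq U$, the family $\kappa\cdot\gamma$ agrees with $\kappa\cdot t\in Q_S$ for some $t\in T$.

Taking $C$ to be closed balls shows that $\operatorname{dom}(\kappa\cdot\gamma)=\pi^{-1}U'$ for an open $U'\subseteq U$. If $C\subseteq U'$, the corresponding $\kappa\cdot t$ is defined over $C$, so it agrees there with a member of $S$. Hence $\kappa\cdot\gamma\in Q_S$, which proves the claim.

Cut-off gives $\mathrm{op}(\hat g)\in Q_R$. Connectedness of $C$ gives $\mathrm{sign}(\hat g)\in Q_2$. So $M$ supports every signature.

A total family lies in $Q_T$ exactly when it agrees with a member of $T$ over every ball. This proves (1).

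A member of $Q_\Sigma$ has locally the form $\iota_j\hat g$, so it is $\hat h$ for a differentiable partial map $h$ with open domain. If it is total, then $j$ is constant because $\mathbb R^n$ is connected. It then lies in $\Sigma$. This proves (2). ∎

This gives a second proof of Theorem 13. By (2), coproducts of powers of $R$ are the same among saturated relations as in $\mathbf{Sub}$. Theorems 14 and 1 make each component $(h,\dot h)$ of a program a morphism $R^n\to M\Sigma$. Applying it to $\widehat{\mathrm{id}}$ gives $(h,\dot h)\in M\Sigma$, and (2) finishes the argument.

For $n\geq1$, closure under exhaustion is strictly weaker than the sheaf condition. Let $t_\pm$ be the indicator families of $\pi^{-1}\{\pm x_1>1\}$. The relation $\{t_+,t_-\}$ is closed under exhaustion, because one of its two members must serve for infinitely many balls. The zero family agrees with $t_+$ over $\{x_1<1\}$ and with $t_-$ over $\{x_1>-1\}$, yet it is not a member.

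### 8.2 Proof-relevant relations

In the scone, a partial computation can carry a point at which it is undefined. Witnesses carrying different points are incomparable, which breaks the chain of Section 2.

**Theorem 16.** *For any probe and any lifting $M$ satisfying (B), the whole scone carries a strong monad $L^\sharp$ over $(-)_\bot$ with the following properties.*

1. *Its unit squares are pullbacks, and it makes the scone a model.*
2. *For a relation $T$, the witnesses of $L^\sharp T$ have image $T\cup\{\gamma\in MT:\gamma\text{ is not total}\}$.*

*For the lifting $M$ of Theorem 15, every primitive lifts to this model over $R_{\mathbb R^n}$.*

*Proof.* For an object $A=(j:D\to GX)$, let $T_A$ be the least relation containing $j(D)$. Put
$$D^\sharp=\{\bot\}\ \sqcup\ D\ \sqcup\ \coprod_{z\in K}\{(z,\gamma):\gamma\in MT_A,\ \gamma\ne\bot,\ \gamma(z)=\bot\}.$$
Here $\bot$ is least, each other summand keeps its order, and distinct such summands are incomparable. We read $(z,\bot)$ as $\bot$.

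Every chain lies eventually in one summand, so $D^\sharp$ is an $\omega$-cpo. Let $L^\sharp A$ be the continuous map $D^\sharp\to G(X_\bot)$ given by
$$\bot\mapsto\bot,\qquad d\mapsto j(d),\qquad(z,\gamma)\mapsto\gamma .$$
Its image lies in $MT_A$, and (2) holds. The unit is the inclusion of $D$.

Let $f:\Gamma\times A\to L^\sharp A'$ have witness map $f_0$ and carrier map $f_1$. Define $f^*$ to have carrier map $f_1^*$ and witness map
$$(c,\bot)\mapsto\bot,\qquad(c,d)\mapsto f_0(c,d),\qquad(c,(z,\gamma))\mapsto\big(z,\ f_1^*(j(c),\gamma)\big).$$

To see that the last clause is well defined, fix $c$. The set $\{t:f_1(j(c),t)\in MT_{A'}\}$ is a relation containing $j(D)$, so it contains $T_A$. By (L2) with $S=\{j(c)\}$, we get $f_1^*(j(c),\gamma)\in MT_{A'}$. This family is undefined at $z$.

The witness map is strict in its second argument and continuous on each summand, so it is continuous. It lies over $f_1^*$ by construction.

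Writing $p_1,p_2$ for product projections, the laws of a strong Kleisli triple are
$$(\eta\,p_2)^*=p_2,\qquad f^*(\mathrm{id}\times\eta)=f,$$
$$(g^*\langle p_1,f\rangle)^*=g^*\langle p_1,f^*\rangle,\qquad(f\,(u\times\mathrm{id}))^*=f^*(u\times\mathrm{id}).$$
On $\bot$ and on $D$ they follow directly from the definition. On $(z,\gamma)$ both sides keep the tag $z$, and each law reduces to the same law for $(-)_\bot$. Identifying $(z,\bot)$ with $\bot$ is compatible with this, because extensions are strict.

The witnesses with total image are exactly those in $D$, so the unit squares are pullbacks. This gives (r4). The unit reflects the order, which is (r2). For the initial object, $D^\sharp=\{\bot\}$, so $L^\sharp0$ is terminal. The composite $A\to L^\sharp0\to L^\sharp A$ is constantly $\bot$, which gives (r3). Theorem 1 gives (r1).

Finally, take $M$ from Theorem 15. The relations $R$ and $2$ are saturated, so by (2) every $\mathrm{op}(r)$ and $\mathrm{sign}(r)$ has a witness. Any choice of witnesses is continuous, because $R^d$ is discrete. ∎

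This gives a third proof of Theorem 13. Coproducts of powers of $R$ in the scone are again the relations $\Sigma$, and the witnesses of $L^\sharp\Sigma$ have their images in $M\Sigma$.

## 9 Final remarks

Sheaves can be removed from the correctness proof of dual numbers AD, as [11] intended. With a properly partial primitive, however, a model cannot combine the relation $R_{\mathbb R^n}$, the whole category of relations and proof irrelevance. Giving up any one of the three is enough. Cubes are the smallest change, since they keep both the subscone and the general theorem.

The choice between scone and subscone is treated in [11] as presentational. Theorems 7 and 16 separate them. For the same probe, base relation and primitives, the required monad exists on the scone and does not exist on the subscone.

Theorem 9 is an exact criterion when sign is the only partial primitive, and more generally for locally closed relations. We do not have an exact criterion for the remaining relations. Example 11 shows that they meet a further obstruction.

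## 10 Related Work

The framework we study, the sufficiency of (A) and (B), and the statement of Theorem 13 are due to Lucatelli Nunes and Vákár [11]. Their extended version [12] uses the same construction $P$, so Proposition 6 applies to it too. We know of no earlier account of its failure, or of an existence criterion for tight liftings.

Open logical relations for AD appear in [2,8]. Vákár [16] proves correctness for smooth primitives and recursive types using sheaves of relations. Corollary 8 and Theorem 15 identify the part of the sheaf condition that the framework of [11] forces on discrete carriers. Other correctness proofs for partial languages are given in [1,7,13]. Our counterexamples do not concern these proofs.

General constructions of monad liftings are given in [6,9,10]. They do not address (A), which is the source of our lower bounds. Lemma 4 is an instance of [10]. Pitts [15] constructs relations on recursive domains by a different method, which Theorem 7 does not restrict. The saturation in Theorem 14 follows the idea behind Moggi's equalising requirement [14] and Führmann's thunkable maps [4].

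Reading compactness as inaccessibility of the largest open set is standard in domain theory; see [3]. The passage from bounded functions to compact images in Theorem 9 follows classical arguments about pseudocompact spaces [5]. What we add is that a tight lifting forces this compactness, and that it can be constructed from it.
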